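# How far the covariate balancing difference-in-differences estimator can be improved under a constant effect and independent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much any estimator can improve on the covariate balancing propensity score (CBPS) difference-in-differences (DID) estimator when both working models are wrong. The log odds of treatment and the untreated trend lie within known uniform distances $\xi=n^{-a+o(1)}$ and $\delta=n^{-b+o(1)}$ of their linear models, where $a+b<1/2$. The covariates are bounded and the treatment effect is constant. The errors are independent of covariates and treatment, with bounded variance and unknown distribution. For $\xi\to0$ we show that: (i) the worst-case error of the CBPS DID estimator is asymptotic to $\xi\delta$, contrary to a recently stated order $\xi^2\delta$; (ii) if $a+kb<1/2<a+(k+1)b$ for an integer $k$, the minimax error is asymptotic to $c_k\xi\delta$, where $c_k$ solves an extremal problem for cumulants; (iii) $c_1=c_2=1$, $c_3=c_4=2/3$ and $c_k\sim4/(\pi k)$; and (iv) the CBPS DID estimator is asymptotically minimax if $a+3b>1/2$, but not if $a+3b<1/2$. We also find the exact asymptotic minimax error when $b=0$.

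## 1 Introduction

Difference-in-differences (DID) with covariates usually relies on two working models, one for the propensity score and one for the untreated trend. Doubly robust estimators of the average treatment effect on the treated (ATT) are consistent if either model is right (Sant'Anna and Zhao, 2020). Such estimators can perform badly if both models are slightly wrong (Kang and Schafer, 2007). When the two specification errors have sizes $\xi$ and $\delta$, the usual bound on the bias is the product $\xi\delta$.

Li and Matsushita (2025) study a DID estimator based on the covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014). Following an argument of Fan et al. (2022), they state that balancing reduces the product to $\xi^2\delta$. Their simulations have a constant mean effect and additive errors independent of covariates and treatment. We ask how small the error of any estimator can be made in that favorable setting.

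The closest results are the structure-agnostic lower bounds introduced by Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2025) show that the product rate is optimal for the ATT. Jin, Mackey and Syrgkanis (2025) and Hu and Simchi-Levi (2026) obtain lower bounds containing the product term in partially linear models. These bounds hold up to unspecified constants, and they allow the distribution of the outcome error to depend on covariates and treatment. They therefore do not cover independent outcome errors. Faster rates are known under additional smoothness (Bonvini et al., 2024) and under independent non-Gaussian *treatment* noise (Jin, Mackey and Syrgkanis, 2025). Neither is available here. In sensitivity analysis, Howard and Pimentel (2021) show that light-tailed outcomes can make an additive effect detectable under any bounded confounding, but they do not study minimax estimation.

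We make three contributions. First, we show that the CBPS DID estimator has worst-case error $(1+o(1))\xi\delta$, and we locate the mistake behind the faster rate. Second, we find the minimax error together with its constant. Under polynomially small misspecification the order $\xi\delta$ cannot be improved, but the constant $c_k$ depends on the number $k$ of moments of the omitted trend that the data can resolve. The first improvement occurs when $\xi\delta^3$ passes $n^{-1/2}$, and it removes exactly one third of the error. Third, we prove $c_k\sim4/(\pi k)$, and we obtain the exact minimax error when $\delta$ decreases more slowly than every power of $n$.

Several of our tools are borrowed. Assigning nuisance values at random to small cells goes back to Robins and Ritov (1997). Lower bounds by moment matching are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Bonhomme and Sauder (2011) use characteristic functions to remove independent components in DID. Cancelling a common unknown factor by cross-convolution is standard in blind deconvolution (Xu et al., 1995).

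**Organization of this paper:** Section 2 states the model and analyzes the CBPS DID estimator. Section 3 defines a new estimator and gives the matching bounds. Section 4 works through an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Difference-in-differences

### 2.1 Setup

We observe $\{Y_{i0},Y_{i1},D_i,X_i\}_{i=1}^n$, where $D_i$ indicates treatment in period 1. The vector $X_i\in\mathbb R^d$ has first element one, and $d\ge2$ is fixed. Write
$$\Delta Y_i=Y_{i1}-Y_{i0},\qquad p(X_i)=\Pr(D_i=1\mid X_i),\qquad m_\Delta(X_i)=E[\Delta Y_i\mid X_i,D_i=0].$$
Under conditional parallel trends, the ATT is $\tau=E[\Delta Y_i-m_\Delta(X_i)\mid D_i=1]$. Fix a constant $B\ge\max(3,\sqrt d)$.

**Assumption 1.** The observations are iid, $\|X_i\|\le B$, and the smallest eigenvalue of $E[X_iX_i']$ is at least $1/B$.

**Assumption 2.** For some $\|\beta\|,\|\gamma\|\le B$ and some measurable $u,r$ with $|u|,|r|\le1$,
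$$\log\frac{p(X_i)}{1-p(X_i)}=X_i'\beta+\xi u(X_i),\qquad m_\Delta(X_i)=X_i'\gamma+\delta r(X_i).\tag{2.1}$$

**Assumption 3.** We have $\Delta Y_i=\tau D_i+m_\Delta(X_i)+\varepsilon_i$ with $|\tau|\le B$. The error $\varepsilon_i$ is independent of $(X_i,D_i)$, with $E[\varepsilon_i]=0$ and $E[\varepsilon_i^2]\le B$.

**Assumption 4.** The known bounds $\xi,\delta\in(0,1]$ satisfy $\xi=n^{-a+o(1)}$ and $\delta=n^{-b+o(1)}$, where $a,b\ge0$ and $a+b<1/2$.

Assumption 2 places no smoothness on $u$ or $r$. Li and Matsushita (2025) perturb the log probability, whereas we perturb the log odds. For small $\xi$, each neighborhood contains the other after $\xi$ is multiplied by a constant, so orders of magnitude carry over. Assumption 4 selects the regime in which $\xi\delta$ dominates the sampling error.

Let $\mathcal P_n$ be the set of distributions satisfying Assumptions 1–3. For a fixed $\alpha\in(0,1/2)$, define the worst-case error and the minimax error by
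$$\mathcal R_n(\hat\tau)=\inf\Big\{s:\sup_{P\in\mathcal P_n}P(|\hat\tau-\tau|>s)\le\alpha\Big\},\qquad \mathcal R_n^*=\inf_{\hat\tau}\mathcal R_n(\hat\tau).$$
The symbol $\sim$ means that the ratio tends to one.

### 2.2 The existing CBPS DID estimator

With a logistic working model, the CBPS DID estimator is
$$\hat\tau^{CBPS}=\frac{\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}\Delta Y_i}{\sum_iD_i},\qquad\text{where}\quad\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}X_i=0.\tag{2.2}$$
Let $\Pi$ denote least squares projection on linear functions of $X_i$ in the treated population.

**Theorem 1.** Under Assumptions 1–4, if $\xi\to0$, then uniformly over $\mathcal P_n$,
$$\hat\tau^{CBPS}-\tau=\xi\delta\,E[(u-\Pi u)(X_i)\,r(X_i)\mid D_i=1]+o_p(\xi\delta).\tag{2.3}$$
Moreover, $\mathcal R_n(\hat\tau^{CBPS})\sim\xi\delta$.

Theorem 1 contradicts Theorem 4 of Li and Matsushita (2025), even for fixed directions. Take $X_i=(1,Z_i)'$ with $Z_i$ uniform on $[-1,1]$, $\beta=\gamma=0$, and $u=r=1\{|Z_i|>1/2\}$. Then $p=\frac12\exp(\tilde\xi u)$ with $\tilde\xi\sim\xi/2$, which is their form of misspecification. The vector that they require to be nonzero has first entry $1/2$. Yet (2.3) gives an error of $\xi\delta/4+o_p(\xi\delta)$.

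The discrepancy arises in their Appendix A8, where $\pi^*(1+\xi u)-\pi^*$ is replaced by $\xi u$, with $\pi^*$ the working propensity score. Once the missing factor $\pi^*$ is restored, the vector in question is identically zero.

## 3 Minimax DID estimator

### 3.1 Cross-convolution methodology

Call two probability measures $(Q,T)$ on $[-\delta,\delta]$ a *$(\xi,\delta)$-pair* if $\log(dT/dQ)$ takes its values in an interval of length $2\xi$. They represent the distributions of the omitted trend among comparison units and treated units.

Write $\varphi_F$ for the characteristic function of $F$, and $G$ for the error distribution. If there were no linear terms to remove, the two groups would have characteristic functions $\varphi_0=\varphi_G\varphi_Q$ and $\varphi_1=e^{\mathrm i\omega\tau}\varphi_G\varphi_T$. Hence
$$\varphi_1\varphi_Q=e^{\mathrm i\omega\tau}\varphi_0\varphi_T,$$
an identity that does not involve $G$. Our estimator inverts it in three steps.

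(i) On the first half of the sample, let $\hat\beta$ minimize $\sum_i\{(1-D_i)e^{X_i'\tilde\beta}-D_iX_i'\tilde\beta\}$ over $\|\tilde\beta\|\le2B$. The first-order condition of this loss is the balancing equation in (2.2). Let $\hat\gamma$ be the least squares coefficient of $\Delta Y_i$ on $X_i$ among comparison units, constrained to $\|\hat\gamma\|\le B$. Partition $\mathbb R^d$ into cubes of side $1/\log n$, and let $A$ be a cube containing the most first-half observations.

(ii) On the second half, put $w_{1i}=D_i1\{X_i\in A\}$ and $w_{0i}=(1-D_i)e^{X_i'\hat\beta}1\{X_i\in A\}$. Compute
$$\hat\varphi_g(\omega)=\frac{\sum_iw_{gi}\exp\{\mathrm i\omega(\Delta Y_i-X_i'\hat\gamma)\}}{\sum_iw_{gi}},\qquad g=0,1.$$

(iii) Put $(\bar\xi,\bar\delta)=\{1+(\log n)^{-1/2}\}(\xi,\delta)$ and $\epsilon_n=(\log n)^{d+1}/\sqrt n$. Let $\mathcal C_n$ be the set of $t\in[-B,B]$ for which some $(\bar\xi,\bar\delta)$-pair satisfies
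$$\sup_{|\omega|\le1/B}\big|\hat\varphi_1(\omega)\varphi_Q(\omega)-e^{\mathrm i\omega t}\hat\varphi_0(\omega)\varphi_T(\omega)\big|<\epsilon_n.\tag{3.1}$$

The cross-convolution (CC) DID estimator is $\hat\tau^{CC}=(\inf\mathcal C_n+\sup\mathcal C_n)/2$. We set it to zero if a denominator vanishes or $\mathcal C_n$ is empty. The strict inequality in (3.1) makes the two endpoints semicontinuous in $(\hat\varphi_0,\hat\varphi_1)$, so they are measurable.

### 3.2 The minimax constants

For a random vector $(U,V)$ in $[-1,1]^2$, define
$$\psi(z)=\frac{E[Ue^{zV}]}{E[e^{zV}]},\qquad K_j(U,V)=\psi^{(j)}(0).$$
Thus $K_j$ is the joint cumulant of $U$ and $j$ copies of $V$, and $K_1$ is the covariance. For $k\ge1$, set
$$c_k=\max\Big\{\tfrac12\big[K_1(U_1,V_1)+K_1(U_2,V_2)\big]:\ K_j(U_1,V_1)+K_j(U_2,V_2)=0\ \text{ for }2\le j\le k\Big\}.\tag{3.2}$$
The maximum is over two distributions on $[-1,1]^2$, and it is attained by weak compactness. The two distributions describe the specification errors under two rival explanations of the data. The constraints say that cumulants of orders $2,\dots,k$ cannot separate them.

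**Theorem 2.** The sequence $c_k$ is positive and nonincreasing. It satisfies
$$c_1=c_2=1,\qquad c_3=c_4=\frac23,\qquad c_k\le\frac2k\ \text{ for odd }k,\qquad\lim_{k\to\infty}kc_k=\frac4\pi.$$

When $b=0$, the number of resolvable moments diverges. It is given by
$$\kappa_n=\frac{\log(\sqrt n\,\xi)}{\lambda_n},\qquad\lambda_n=\log(\delta^{-1}\log n).\tag{3.3}$$

### 3.3 Lower bound

**Theorem 3.** Under Assumptions 1–4, consider either of the following cases.

1. $\xi\to0$, the integer $k\ge1$ satisfies $a+(k+1)b>1/2$, and $s_n=c_k\xi\delta$.
2. $b=0$ and $s_n=4\xi\delta/(\pi\kappa_n)$.

Then for every $\eta>0$ and every sequence of estimators,
$$\liminf_n\sup_{P\in\mathcal P_n}P\{|\hat\tau-\tau|\ge(1-\eta)s_n\}\ge\tfrac12.$$
Every confidence interval with coverage at least $1-\alpha$ on $\mathcal P_n$ has length at least $2(1-\eta)s_n$ with probability at least $1-2\alpha-o(1)$ under some $P\in\mathcal P_n$. Both statements hold even if $X_i$ has a known atomless distribution.

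If $a>0$, the lower bound is $n^{-a-b+o(1)}$. No estimator then attains $n^{-1/2}+\xi^2\delta$ uniformly over bounded directions. This conclusion extends to every larger model, including those with heterogeneous effects.

### 3.4 Exact minimax error

**Theorem 4.** Under Assumptions 1–4, consider either of the following cases.

1. $\xi\to0$, the integer $k\ge1$ satisfies $a+kb<1/2$, and $s_n=c_k\xi\delta$.
2. $b=0$ and $s_n=4\xi\delta/(\pi\kappa_n)$.

Then for every $\eta>0$,
$$\inf_{P\in\mathcal P_n}P\{\tau\in\mathcal C_n\text{ and }\operatorname{diam}\mathcal C_n\le2(1+\eta)s_n\}\to1.$$
In particular, $\mathcal R_n(\hat\tau^{CC})\le(1+o(1))s_n$.

Theorems 1–4 together give the main result.

**Corollary 1.** Let Assumptions 1–4 hold.

1. If $\xi\to0$ and $a+kb<1/2<a+(k+1)b$ for an integer $k$, then
$$\mathcal R_n^*\sim\mathcal R_n(\hat\tau^{CC})\sim c_k\,\xi\delta.$$
2. If $b=0$, then
$$\mathcal R_n^*\sim\mathcal R_n(\hat\tau^{CC})\sim\frac4\pi\,\xi\delta\,\frac{\log(\delta^{-1}\log n)}{\log(\sqrt n\,\xi)}.$$
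3. Suppose $\xi\to0$. The ratio $\mathcal R_n^*/\mathcal R_n(\hat\tau^{CBPS})$ tends to one if $a+3b>1/2$. Its upper limit is at most $2/3$ if $a+3b<1/2$.

In the first two cases, the convex hull of $\mathcal C_n$ is also a confidence interval whose length attains the bound in Theorem 3. On a boundary $a+kb=1/2$ with $\xi\to0$, our theorems only place the constant between $c_k$ and $c_{k-1}$.

## 4 An example

Let $\xi=\delta=n^{-a}$ with $0<a<1/4$. The table gives the limits of the worst-case errors divided by $\xi\delta$.

| Range of $a$ | CBPS DID estimator | Minimax |
|---|---|---|
| $1/8<a<1/4$ | $1$ | $1$ |
| $1/12<a<1/8$ | $1$ | $2/3$ |
| $1/16<a<1/12$ | $1$ | at most $2/5$ |
| $1/(2k+4)<a<1/(2k+2)$ | $1$ | $c_k$, which is $\sim8a/\pi$ as $a\to0$ |

In the first row, a least favorable omitted term takes the values $\pm1$ with equal probabilities. In the second row, third moments expose that choice. A least favorable term then takes the values $\pm1$ with probabilities $(1\pm1/\sqrt3)/2$. The rival explanation reverses these probabilities, and the unknown error distribution absorbs the change in skewness.

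## 5 Conclusion

Under a constant effect, independent errors and uniformly bounded local misspecification, covariate balancing does not improve the order $\xi\delta$. It is asymptotically minimax when $a+3b>1/2$. For larger misspecification, the shape of the outcome distribution permits an improvement that the constants $c_k$ measure exactly.

The CC DID estimator serves to prove attainability. It uses the bounds $\xi$, $\delta$ and $B$, and we make no claim about its computation or finite-sample performance. Adaptation to unknown bounds and the behavior on the boundaries $a+kb=1/2$ remain open.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S. and Sauder, U. (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. *Review of Economics and Statistics* 93, 479–494.

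Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2022). Optimal covariate balancing conditions in propensity score estimation. *Journal of Business & Economic Statistics* 41, 97–110.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* 108, 381–396.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. *Journal of the Royal Statistical Society B* 76, 243–263.

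Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *Conference on Learning Theory*; arXiv:2402.14264.

Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. *Statistical Science* 22, 523–539.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Li, J. and Matsushita, Y. (2025). A difference-in-differences estimator by covariate balancing propensity score. arXiv:2508.02097.

Mhaskar, H. N. and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. *Transactions of the American Mathematical Society* 285, 203–234.

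Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219, 101–122.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

## A Mathematical appendix

Positive constants $c,C$ may change from line to line. They depend only on $B$, $d$ and a fixed $\eta\in(0,1)$. Stochastic orders are uniform over $\mathcal P_n$. A dot denotes a derivative, and $M_F(z)=\int e^{zx}dF(x)$.

For two $(\xi,1)$-pairs $(Q_1,T_1)$, $(Q_2,T_2)$ and a real number $t$, write
$$\mu=T_1*Q_2,\qquad\nu=Q_1*T_2,\qquad \operatorname{gap}_k(t)=\max_{0\le j\le k}\Big|\int x^jd\mu-\int(x+t)^jd\nu\Big|.$$
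Comparing both $\mu$ and $\nu$ with $Q_1*Q_2$ shows that
$$-\rho_-\le\log\frac{d\mu}{d\nu}\le\rho_+\qquad\text{for some }\rho_\pm\ge0\text{ with }\rho_-+\rho_+=4\xi.\tag{A.1}$$

### A1. Two polynomial inequalities

Put $\|q\|=\int|q(x)|e^{-|x|}dx$. The second inequality below is a restricted range inequality of the type due to Mhaskar and Saff (1984). We include a proof of the form we need.

**Lemma 1.** For all large $k$ and all real polynomials $q$ of degree at most $k$,
$$\int_0^\infty|\dot q|e^{-x}dx\le Ck^2\int_0^\infty|q|e^{-x}dx,\tag{A.2}$$
$$\int_{|x|>(\pi/2+\eta)k}|q|e^{-|x|}dx\le Ce^{-ck}\|q\|.\tag{A.3}$$

*Proof.* Let $g=qe^{-x}$ on $[0,\infty)$. The Laguerre functions $\sqrt2L_j(2x)e^{-x}$ are orthonormal there and bounded by $\sqrt2$ (Szegő, 1975, (7.21.3)). Hence $\sup g^2\le2(k+1)\int g^2$, which gives
$$\sup|g|\le2(k+1)\int|g|.\tag{A.4}$$
The function $g$ has at most $k+1$ intervals of monotonicity, so $\int|\dot g|\le2(k+1)\sup|g|$. Since $\dot qe^{-x}=\dot g+g$, (A.2) follows.

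The orthonormal polynomials for the weight $1/\cosh(\pi y)$ satisfy $2yP_j=(j+1)P_{j+1}+jP_{j-1}$ (Koekoek, Lesky and Swarttouw, 2010, Section 9.7, with $\lambda=1/2$ and $\phi=\pi/2$). Multiplication by $y$ therefore has norm at most $m+1$ on polynomials of degree at most $m$. Substitute $x=\pi y/2$ and use $e^{-2|x|}\le1/\cosh(2x)\le2e^{-2|x|}$. With (A.4) on each half-line, this gives
$$\|x^jqe^{-|x|}\|_{L^2}\le\sqrt2\,\{\pi(k+j)/2\}^j\|qe^{-|x|}\|_{L^2}\le C\sqrt k\,\{\pi(k+j)/2\}^j\|q\|.$$
Let $x_0=(\pi/2+\eta)k$ and $j=\lfloor\eta k/\pi\rfloor$. By the Cauchy–Schwarz inequality, the left side of (A.3) is at most $\sqrt{2x_0}\,x_0^{-j}\|x^jqe^{-|x|}\|_{L^2}$. Since $\pi(k+j)/(2x_0)\le(\pi+\eta)/(\pi+2\eta)<1$, (A.3) follows. ∎

### A2. Shifts that moments cannot detect

**Lemma 2.** There are two $(\xi,1)$-pairs with $\operatorname{gap}_k(t)=0$ in each of the following cases.

1. $k$ is fixed, $\xi$ is small enough, and $t=2(1-\eta)^2c_k\xi$.
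2. $k\ge k_0(\eta)$, $0<\xi\le1$, and $t=8\xi/\{(1+\eta)(\pi+6\eta)k\}$.

*Proof.* **Case 1.** Take maximizers in (3.2). For $l=1,2$, replace $U_l$ by $(1-\eta)U_l$ and $V_l$ by $(1-\eta)V_l+\eta S_l$, where $S_l$ is an independent uniform variable on $[-1,1]$. This multiplies $K_j$ by $(1-\eta)^{j+1}$.

For the new variables, let $Q_l$ be the law of $V_l$. Put $u_l(v)=E[U_l\mid V_l=v]-E[U_l]$ and $\bar\psi_l=\psi_l-\psi_l(0)$. Then
$$\xi\{\bar\psi_1(z)+\bar\psi_2(z)\}=tz+O(z^{k+1}).\tag{A.5}$$
Set $dT_2=(1-\xi u_2)dQ_2$ and $dT_1=(1+\xi u_1+h)dQ_1$, with $h$ to be chosen. The required moment equalities are equivalent to
$$\int h(v)e^{zv}dQ_1(v)=M_{Q_1}(z)\big[e^{tz}\{1-\xi\bar\psi_2(z)\}-1-\xi\bar\psi_1(z)\big]+O(z^{k+1}).$$
By (A.5), the Taylor coefficients of the right side through order $k$ are $O(\xi^2)$, and the constant term is zero. Since $Q_1$ has a density, its moment matrix is invertible. The equations therefore have a polynomial solution $h$ of degree at most $k$, with $\sup_{[-1,1]}|h|=O(\xi^2)$. For small $\xi$, both $T_l$ are probability measures. Their log densities with respect to $Q_l$ have oscillation at most $2(1-\eta)\xi+O(\xi^2)\le2\xi$.

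**Case 2.** We start from an exact solution with unbounded support. We then truncate it so that each pair keeps only one long tail, and repair the moments.

*Step 1: an exact solution.* Let $f$ be the density proportional to $e^{-x}$ for $x\ge0$ and to $e^{(1+\eta)x}$ for $x<0$. Its normalizing factor lies in $[1/2,1]$. Let $V_1$ and $-V_2$ be independent with density $f$, and let $S=V_1+V_2$. Put
$$s=\frac{\xi}{1+\eta},\qquad w_1(x)=\frac{f(x-s)}{f(x)},\qquad w_2(x)=w_1(-x).$$
Each $\log w_l$ takes values in $[-(1+\eta)s,s]$, an interval of length $2\xi-\eta s$. For every polynomial $q$,
$$E[w_1(V_1)q(S)]=E[q(S+s)]=E[w_2(V_2)q(S+2s)].\tag{A.6}$$

*Step 2: truncation.* Let $I=[-\eta k,(\pi/2+2\eta)k]$ and $\mathcal E=\{V_1\in I,\,-V_2\in I\}$. If $x=v_1+v_2\ge0$, then
$$f(v_1)f(-v_2)\le e^{-x}e^{v_2}f(-v_2)\le e^{-|x|}e^{-\eta|v_2|}.$$
If $x<0$, the final bound holds with $v_1$ in place of $v_2$, by symmetry. Thus $S$ has density at most $Ce^{-|x|}$.

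On $\{0\le S\le(\pi/2+\eta)k\}$, the event $\mathcal E^c$ forces $|V_2|>\eta k$. On the reflected range it forces $|V_1|>\eta k$. Hence the density of $S$ restricted to $\mathcal E^c$ is at most $Ce^{-\eta^2k}e^{-|x|}$ for $|x|\le(\pi/2+\eta)k$. Together with (A.3), this gives
$$E[1_{\mathcal E^c}|q(S)|]\le Ce^{-ck}\|q\|\qquad(\deg q\le k).\tag{A.7}$$

Define the truncation error
$$\mathcal L(q)=E\big[1_{\mathcal E^c}\{w_1(V_1)q(S)-w_2(V_2)q(S+2s)\}\big].$$
We have $|w_l-1|\le Cs$ and $q(S+2s)-q(S)=\int_0^{2s}\dot q(S+y)dy$. Also $\|q(\cdot+y)\|\le e^{|y|}\|q\|$. So (A.7) and (A.2), applied on each half-line, give
$$|\mathcal L(q)|\le Csk^2e^{-ck}\|q\|.\tag{A.8}$$

*Step 3: two conditional expectations control $q$.* Let $q_1(x)=E[q(x+V_2)]$ and $q_2(x)=E[q(V_1+x+2s)]$. The reciprocal of the moment generating function of $V_2$ is $(1+z)\{1-z/(1+\eta)\}$. Hence
$$q=\Big(1+\frac d{dx}\Big)\Big(1-\frac1{1+\eta}\frac d{dx}\Big)q_1.$$
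Two applications of (A.2) give $\int_0^\infty|q|e^{-x}dx\le Ck^4E|q_1(V_1)|$. The reflected argument gives
$$e^{-2s}\int_{-\infty}^0|q(x)|e^xdx\le\int_{-\infty}^0|q(x+2s)|e^xdx\le Ck^4E|q_2(V_2)|.$$
Let $A_1q=E[1_{\mathcal E}q(S)\mid V_1]$ and $A_2q=E[1_{\mathcal E}q(S+2s)\mid V_2]$. By (A.7), $E|A_lq-q_l(V_l)|\le Ce^{-ck}\|q\|$. For large $k$, it follows that
$$\|q\|\le Ck^4\{E|A_1q|+E|A_2q|\}.\tag{A.9}$$

*Step 4: repair.* By (A.8) and (A.9), the map $(A_1q,-A_2q)\mapsto\mathcal L(q)$ is a well-defined linear functional on a subspace of $L^1\oplus L^1$. Its norm is at most $Csk^6e^{-ck}$. The Hahn–Banach theorem gives functions $h_1,h_2$ with $|h_l|\le Csk^6e^{-ck}$ and
$$\mathcal L(q)=E[h_1(V_1)A_1q]-E[h_2(V_2)A_2q].$$
Combining this with (A.6), we obtain
$$E[1_{\mathcal E}(w_1+h_1)(V_1)\,q(S)]=E[1_{\mathcal E}(w_2+h_2)(V_2)\,q(S+2s)]\qquad(\deg q\le k).\tag{A.10}$$
Since $w_l\ge e^{-1}$, we have $|\log(w_l+h_l)-\log w_l|\le\eta s/2$ for $k\ge k_0(\eta)$. So $\log(w_l+h_l)$ has oscillation at most $2\xi$.

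Let $Q_l$ be the law of $V_l$ given $\mathcal E$, and let $dT_l\propto(w_l+h_l)dQ_l$. Taking $q=1$ in (A.10) shows that the two normalizing constants agree. Thus (A.10) matches $k$ moments with shift $2s$. Finally, center the interval of each pair at zero and rescale by $2/|I|$. The centering moves $\mu$ and $\nu$ by the same amount, and the shift becomes $4s/|I|=t$. ∎

### A3. Larger shifts are detected

**Lemma 3.** Consider a sequence of two $(\xi,1)$-pairs and shifts $t$, with $0<\xi\le2$. Suppose that $\operatorname{gap}_k(t)\le\xi\theta^k$, where $\theta\to0$.

1. If $k$ is fixed and $\xi\to0$, then $|t|\le(2c_k+o(1))\xi$.
2. If $k\to\infty$, then $|t|\le(1+o(1))\,8\xi/(\pi k)$.

*Proof.* By reflection we may assume $t>0$.

**Case 1.** The first moments and (A.1) give $t=O(\xi)$. Cumulants are polynomials in moments. Hence, for $1\le j\le k$, the $j$th cumulants of $\mu$ and $\nu$ differ by $t\,1\{j=1\}+o(\xi)$.

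Write $dT_1\propto e^{\xi u_1}dQ_1$ and $dT_2\propto e^{-\xi u_2}dQ_2$ with $|u_l|\le1$. Let $V_l$ have law $Q_l$, and put $U_l=u_l(V_l)$. Expanding $\log E[e^{\pm\xi U_l+zV_l}]$ in $\xi$ shows that the same difference of cumulants equals
$$\xi\{K_j(U_1,V_1)+K_j(U_2,V_2)\}+O(\xi^2).$$
Along any subsequence on which both laws converge weakly, the limits are therefore feasible in (3.2). The ratio $t/\xi$ converges to twice their objective value, which is at most $2c_k$.

**Case 2.** Put
$$g=\frac{\eta\xi}t,\qquad x_\pm=\frac{\rho_\pm}t+2g,\qquad W=x_-+x_+=\frac{4(1+\eta)\xi}t.$$
Since $\eta$ is arbitrary, it suffices to prove $W\ge\pi k/2-C$. We may therefore assume $W\le2k$.

*Step 1: a bounded analytic function.* Let $\Sigma$ be the strip $-x_-<\operatorname{Re}z<x_+$. On the real line, $N=\log M_\nu$ is convex and 2-Lipschitz, with $N(0)=0$. Let $\ell$ be the affine function that agrees with $N$ at $-x_-$ and $x_+$, so that $N\le\ell$ between these points. Define
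$$F(z)=M_\mu(z)-e^{tz}M_\nu(z),\qquad\Phi(z)=\frac{F(z)e^{-\ell(z)}}{\xi(2+z/W)}.$$
On $\Sigma$, (A.1) gives $|M_\mu(z)-M_\nu(z)|\le C\xi e^{N(\operatorname{Re}z)}$. Also $|e^{tz}-1|\le Ct|z|\le C\xi|z|/W$ there. Hence $|\Phi|\le C$ on $\Sigma$.

*Step 2: a lower bound at two points.* Let $z_+=x_+-g$ and $z_-=-x_-+g$. Then $tz_+=\rho_++\eta\xi$ and $tz_-=-\rho_--\eta\xi$. By (A.1), $|F(z_\pm)|\ge c\,\xi e^{N(z_\pm)}$. Moreover,
$$\ell(z_+)+\ell(z_-)=N(x_+)+N(-x_-)\le N(z_+)+N(z_-)+4g.$$
Therefore
$$|\Phi(z_+)\Phi(z_-)|\ge ce^{-4g}.\tag{A.11}$$

*Step 3: an upper bound.* The function
$$\phi(z)=\frac{\sin\{\pi z/(2W)\}}{\sin\{\pi(z+2x_-)/(2W)\}}$$
maps $\Sigma$ conformally onto the unit disc, with $\phi(0)=0$. It satisfies $|\phi(z)|\ge\tanh\{\pi|\operatorname{Im}z|/(2W)\}$. So $|\phi(z)|\le1/2$ implies $|z|\le2W$.

Let $F_k$ be the Taylor polynomial of $F$ of degree $k$ at zero. By hypothesis, $|F_k(z)|\le\xi\theta^ke^{|z|}$. Replacing $F$ by $F_k$ does not change the Taylor coefficients of $\Phi\circ\phi^{-1}$ through order $k$. The function obtained by this replacement is bounded by $\theta^ke^{4W}\le(C\theta)^k$ on the disc of radius $1/2$.

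By Cauchy's estimates, the Taylor polynomial of $\Phi\circ\phi^{-1}$ of degree $k$ is bounded by $(C\theta)^k$ on the unit disc. Subtracting it and applying Schwarz's lemma gives
$$|\Phi(z)|\le C|\phi(z)|^k+(C\theta)^k\qquad(z\in\Sigma).$$
Let $\vartheta=\pi x_-/W$ and $\zeta=\pi g/W=\pi\eta/\{4(1+\eta)\}$. The product formulas for sines and cosines give
$$|\phi(z_+)\phi(z_-)|=\frac{\sin\vartheta-\sin\zeta}{\sin\vartheta+\sin\zeta}\le\frac{1-\sin\zeta}{1+\sin\zeta}\le e^{-2\zeta}.$$
As $\theta\to0$, we eventually have $|\Phi(z_+)\Phi(z_-)|\le Ce^{-2k\zeta}$. Comparison with (A.11) yields $2k\zeta\le4\zeta W/\pi+C$. Hence $W\ge\pi k/2-C$. ∎

### A4. Proof of Theorem 1

We first bound the estimators in step (i) of Section 3.1. The argument applies to the full sample or to half of it, and does not require $\xi\to0$.

The function $p$ is bounded away from zero and one. With probability tending to one, both average loss functions therefore have Hessian at least $cI$ on their constraint sets. Since $(1-p)e^{X'\beta}=pe^{-\xi u}$, the gradient of the balancing loss at $\beta$ is $O(\xi)+O_p(n^{-1/2})$. The gradient of the least squares loss at $\gamma$ is $O(\delta)+O_p(n^{-1/2})$. Assumption 4 then gives
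$$\|\hat\beta-\beta\|=O_p(\xi),\qquad\|\hat\gamma-\gamma\|=O_p(\delta).\tag{A.12}$$

Now let $\xi\to0$. With probability tending to one, the full-sample minimizer is interior and is the unique solution of the balancing equation. For a bounded function $g$, Taylor's theorem and Chebyshev's inequality give
$$\frac1n\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}g(X_i)=\xi E[pug]-E[pgX'](\hat\beta-\beta)+o_p(\xi).\tag{A.13}$$
Taking $g$ to be each coordinate of $X$ shows that $X'(\hat\beta-\beta)=\xi\,\Pi u(X)+o_p(\xi)$. Balancing and Assumption 3 imply
$$\hat\tau^{CBPS}-\tau=\frac{\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}\{\delta r(X_i)+\varepsilon_i\}}{\sum_iD_i}.$$
The weights are bounded and independent of the errors, so the errors contribute $O_p(n^{-1/2})=o_p(\xi\delta)$. Applying (A.13) with $g=r$ proves (2.3).

The expectation in (2.3) is at most one in absolute value, by the Cauchy–Schwarz inequality. To attain this bound, take $X=(1,Z')'$ with $Z$ uniform on $[-1,1]^{d-1}$, $\beta=\gamma=0$, and $u=r=\operatorname{sign}(|Z_1|-1/2)$. Then $\Pi u=O(\xi)$, so the expectation tends to one. ∎

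### A5. Proof of Theorem 2

Monotonicity and $c_k\le1$ are immediate from (3.2). Taking $U_l=V_l$ to be a symmetric sign gives $c_1=c_2=1$.

Next let $U_1=V_1$ take the values $\pm1$ with variance $v=2/3$, and let $(U_2,V_2)=(-U_1,-V_1)$. The constraints with even $j$ hold by symmetry. The constraint with $j=3$ holds because $K_3(U_l,V_l)=4v-6v^2=0$. Hence $c_3\ge c_4\ge2/3$.

For the upper bound, let $k=2m+1$ and suppose $c_k>0$. Take independent maximizers, and put $U=U_1+U_2-E[U_1+U_2]$ and $V=V_1+V_2$. Then $E[Ue^{zV}]=2c_kzE[e^{zV}]+O(z^{k+1})$. Equivalently,
$$E[Uq(V)]=2c_kE[\dot q(V)]\qquad(\deg q\le k).\tag{A.14}$$
The support of $V$ has more than $m$ points. Otherwise Hermite interpolation would give a polynomial of degree at most $k$ with $q=0$ and $\dot q=1$ on the support, contradicting (A.14).

Let $P_m$ be the orthonormal polynomial of degree $m$ for $V$. Then $E[P_m\dot P_m]=0$ and $E[VP_m\dot P_m]=m$. Applying (A.14) to $P_m^2$ and $xP_m^2$ gives
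$$E[UP_m^2(V)]=0,\qquad E[UVP_m^2(V)]=2kc_k.$$
Under the probability measure with density $P_m^2(V)$, the covariance of $U$ and $V$ is thus $2kc_k$. Each variable ranges over an interval of length 4, so this covariance is at most 4. Hence $c_k\le2/k$, and in particular $c_3=c_4=2/3$.

Finally, let $t_k(\xi)$ be the supremum of the shifts for which two $(\xi,1)$-pairs have $\operatorname{gap}_k(t)=0$. Case 1 of Lemmas 2 and 3 gives $t_k(\xi)/\xi\to2c_k$ as $\xi\to0$. Case 2 of those lemmas gives $kt_k(\xi)/\xi\to8/\pi$ as $k\to\infty$, uniformly in $\xi\in(0,1]$. Therefore $kc_k\to4/\pi$. Positivity follows by monotonicity. ∎

### A6. Proof of Theorem 3

In Case 1, use the given $k$. In Case 2, $\lambda_n\to\infty$ and $\lambda_n=o(\log n)$, so $\kappa_n\to\infty$, and we take $k=\lceil(1+\eta)\kappa_n\rceil$. Take the pairs and the shift $t$ from Lemma 2. In both cases $t\le C\xi$ and $t\to0$. The ratio $\delta t/(2s_n)$ has a limit, which tends to one as $\eta\to0$.

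*Step 1: a smooth error component.* The even entire function
$$h_0(z)=\frac{\sin^4z}{z^4}+\frac{\cos^4z}{(z^2-\pi^2/4)^2}$$
satisfies $|h_0(z)|\le Ce^{4|\operatorname{Im}z|}(1+|z|)^{-4}$. On the real line, $h_0(x)\ge c(1+|x|)^{-4}$. Normalize and rescale it to a density $h$ with variance one. Cauchy's estimate on circles of radius $j$ gives, for real $y$,
$$|h^{(j)}(y)|\le C^jh(y)\quad(j\ge1).\tag{A.15}$$
Also $ch(y)\le h(y-v)\le Ch(y)$ for $|v|\le3$.

*Step 2: two priors.* Fix an atomless covariate distribution satisfying Assumption 1, and partition the covariate space into $n^3$ cells of equal probability. Under prior $l\in\{1,2\}$, give the cells independent labels with law $(Q_l+T_l)/2$. Let $\bar v$ be the mean of $Q_{3-l}$. On a cell with label $v$, set
$$\frac{p}{1-p}=\frac{dT_l}{dQ_l}(v),\qquad m_\Delta=\delta\bar v+\delta v.$$
Let $\varepsilon_i=H_i+\delta(V_i^*-\bar v)$, where $H_i$ has density $h$ and $V_i^*$ has law $Q_{3-l}$. These variables are independent of each other and of $(X_i,D_i)$. Put $Y_{i0}=0$. Take $\tau=0$ under prior 1 and $\tau=\delta t$ under prior 2.

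For large $n$, every realization belongs to $\mathcal P_n$. The slopes in (2.1) are zero. The intercept of the log odds is the midpoint of the interval containing $\log(dT_l/dQ_l)$, and it is at most $\xi$ in absolute value. The errors have mean zero and variance at most 2.

With probability at least $1-1/n$, the $X_i$ fall in distinct cells. Given such covariates, the pairs $(D_i,\Delta Y_i)$ are iid under either mixture, and $\Pr(D_i=1)=1/2$. The label has law $Q_l$ given $D_i=0$ and law $T_l$ given $D_i=1$. Comparison outcomes therefore have the same distribution under both priors. Treated outcomes have the densities
$$f_1(y)=\int h(y-\delta x)d\mu(x),\qquad f_2(y)=\int h\{y-\delta(x+t)\}d\nu(x).$$

*Step 3: the mixtures are indistinguishable.* Let $R_y(x)$ be the remainder after the Taylor expansion of $x\mapsto h(y-\delta x)$ through degree $k$ at zero. By (A.15),
$$|R_y(x)|+|\dot R_y(x)|\le(C\delta)^{k+1}h(y)/k!\qquad(|x|\le3).$$
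The polynomial parts cancel in $f_1-f_2$, because $\operatorname{gap}_k(t)=0$. By (A.1), the total variation distance between $\mu$ and $\nu$ is at most $C\xi$. Since also $t\le C\xi$, we get $|f_1-f_2|\le\xi(C\delta)^{k+1}h/k!$. As $f_2\ge ch$,
$$\Big\{n\int\frac{(f_1-f_2)^2}{f_2}\Big\}^{1/2}\le\frac{\sqrt n\,\xi\,(C\delta)^{k+1}}{k!}.\tag{A.16}$$

In Case 1, the right side is $n^{1/2-a-(k+1)b+o(1)}\to0$. In Case 2, $\log(k/\delta)=\lambda_n-\log\lambda_n+O(1)$. The logarithm of the right side is then at most
$$\kappa_n\lambda_n-k\lambda_n(1+o(1))=-(\eta+o(1))\kappa_n\lambda_n\to-\infty.$$
In both cases, the total variation distance between the two mixtures of $n$ observations tends to zero.

The events $|\hat\tau|<\delta t/2$ and $|\hat\tau-\delta t|<\delta t/2$ are disjoint. Under one of the priors, the error is therefore at least $\delta t/2$ with probability at least $1/2-o(1)$. An interval with coverage $1-\alpha$ contains both $0$ and $\delta t$ with probability at least $1-2\alpha-o(1)$ under the first mixture. A supremum over $\mathcal P_n$ is at least a prior average, and $\eta$ is arbitrary. Both claims follow. ∎

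### A7. Proof of Theorem 4

*Step 1: coverage.* At most $J\le C(\log n)^d$ cubes meet $\{\|x\|\le B\}$. By Chebyshev's inequality and a union bound, the selected cube has probability at least $1/(2J)$, with probability tending to one. Condition on the first half of the sample.

Let $P_X$ be the covariate distribution. Let $T$ and $Q$ be the laws of $m_\Delta(X)-X'\hat\gamma$ under the probability measures proportional to $1_A\,p\,dP_X$ and $1_A(1-p)e^{X'\hat\beta}dP_X$. Up to a constant, the log ratio of the latter two measures is $X'(\beta-\hat\beta)+\xi u(X)$.

By (A.12), this log ratio has oscillation at most $2\xi+O_p(\xi/\log n)$ on $A$. Likewise, $m_\Delta(X)-X'\hat\gamma$ has oscillation at most $2\delta+O_p(\delta/\log n)$ on $A$. Bounds on a density ratio are preserved under a measurable map. With probability tending to one, $(Q,T)$ is therefore a translate of a $(\bar\xi,\bar\delta)$-pair. A common translation of $Q$ and $T$ does not change the left side of (3.1).

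By Assumption 3, the population counterparts of $\hat\varphi_0$ and $\hat\varphi_1$ are $\varphi_0=\varphi_G\varphi_Q$ and $\varphi_1=e^{\mathrm i\omega\tau}\varphi_G\varphi_T$. Let $Z_g(\omega)$ be the centered average of the terms in the numerator of $\hat\varphi_g$. The weights are bounded and the residuals have bounded second moments. Hence
$$E\sup_{|\omega|\le1}|Z_g(\omega)|\le E|Z_g(0)|+\int_{-1}^1E|\dot Z_g(\omega)|d\omega\le Cn^{-1/2}.$$
Since $E[w_{gi}]\ge c/J$, it follows that
$$\sup_{|\omega|\le1}|\hat\varphi_g-\varphi_g|=O_p(Jn^{-1/2})=o_p(\epsilon_n).$$
Thus $\tau\in\mathcal C_n$ with probability tending to one.

The variance of $G*Q$ is at most $B+4\le B^2$, so $|\varphi_0|\ge1/2$ on $[-1/B,1/B]$. With probability tending to one, $|\hat\varphi_0|\ge1/4$ there. We work on this event from now on.

*Step 2: from characteristic functions to moments.* Let $t_1,t_2\in\mathcal C_n$, with corresponding pairs $(Q_1,T_1)$ and $(Q_2,T_2)$. Multiply the expression in (3.1) for the first pair by $\varphi_{Q_2}$, multiply that for the second by $\varphi_{Q_1}$, and subtract. This gives
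$$\sup_{|\omega|\le1/B}\big|\varphi_{T_1*Q_2}(\omega)-e^{\mathrm i\omega(t_2-t_1)}\varphi_{Q_1*T_2}(\omega)\big|\le8\epsilon_n.$$
Both distributions in this display are supported in $[-C,C]$. Let $L=\lceil\log n\rceil$. The Taylor remainder after degree $L$ is at most $2C^{L+1}/(L+1)!=o(\epsilon_n)$. For large $n$, the Taylor polynomial of the difference is thus bounded by $9\epsilon_n$ on $[-1/B,1/B]$.

A complex polynomial $q$ of degree at most $L$ with $|q|\le1$ on $[-1,1]$ satisfies Bernstein's bound
$$|q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^L\le e^{L|z|}.$$
Cauchy's estimate on $|z|=j/L$ then gives $|q^{(j)}(0)|\le(eL)^j$. So for $j\le L$, the $j$th moments of the two distributions differ by at most $9\epsilon_n(eBL)^j$.

Rescale both pairs by $1/\bar\delta$, and put $t=(t_2-t_1)/\bar\delta$. We obtain two $(\bar\xi,1)$-pairs with
$$\frac{\operatorname{gap}_k(t)}{\bar\xi}\le\frac{9\epsilon_n}\xi\Big(\frac{eBL}\delta\Big)^k\qquad(k\le L).\tag{A.17}$$

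*Step 3: the diameter.* In Case 1, the right side of (A.17) is $n^{a+kb-1/2+o(1)}\to0$. Case 1 of Lemma 3 gives
$$|t_2-t_1|\le(2c_k+o(1))\xi\delta.$$

In Case 2, take $k=\lfloor(1-\eta)\kappa_n\rfloor$. This tends to infinity and is at most $L$ for large $n$. Since $\log\log n\le\lambda_n$, the logarithm of the right side of (A.17) is
$$-\kappa_n\lambda_n+O(\log\log n)+k\{\lambda_n+O(1)\}\le-\eta k\lambda_n/2$$
for large $n$. Case 2 of Lemma 3 applies with $\theta=e^{-\eta\lambda_n/2}$, and gives
$$|t_2-t_1|\le(1+o(1))\frac{8\xi\delta}{\pi(1-\eta)\kappa_n}.$$

Lemma 3 holds along every sequence of pairs and shifts, so both bounds are uniform over $t_1,t_2\in\mathcal C_n$ and over the event in Step 1. Since $\eta$ is arbitrary, the theorem follows. ∎
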